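# UNIFORM STRONG CONSISTENCY BEYOND THE BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once the fraction $\epsilon$ of contamination reaches $1/2$, no translation equivariant location estimator has bounded bias over the whole contamination neighborhood. The neighborhood can still be split into subfamilies, each with its own equivariant, strongly consistent estimator of bounded bias. We study how many estimators this takes when the nominal distribution has a density on $\mathbb R^d$. Let $k=\lfloor 1/(1-\epsilon)\rfloor$. Without uniformity, the least number is $k$. If the convergence must be uniform on each subfamily, then $d(k-1)+1$ estimators suffice, and no fewer will do when $k$ is a prime power, in particular for $1/2\le\epsilon<5/6$. For other $k$, our bounds differ by at most $(d-1)\log_2k$. Thus uniformity costs nothing on the line, but for $d\ge2$ and $\epsilon\ge 1/2$ it requires additional estimators, whatever their form.

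KEY WORDS: Uniform strong consistency, contamination neighborhoods, breakdown point, configuration spaces.
MSC: 62F35, 62F12, 55R80.

## 1 Introduction

Under the gross error model, the distribution of the data is only known to lie in
$$\mathcal F_\epsilon=\mathcal F_\epsilon(F_0)=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ arbitrary}\}.$$
Berrendero (2003) gave conditions under which a real valued estimator, defined by a monotone equation, has a bounded limit $\theta(F)$ on a family $\mathcal F$ and satisfies
$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\mathrm P_F\Big\{\sup_{m\ge n}\|\hat\theta_m-\theta(F)\|>\delta\Big\}=0\quad\text{for every }\delta>0.\tag{1}$$
He verified them on $\mathcal F_\epsilon$ for several estimators, for $\epsilon$ below the breakdown point, and asked for an extension to vector valued estimators. We examine what happens when both restrictions are lifted.

We say that an estimator *controls* $\mathcal F$ if there is a bounded map $\theta:\mathcal F\to\mathbb R^d$ such that $\hat\theta_n\to\theta(F)$ a.s. for each $F\in\mathcal F$. It controls $\mathcal F$ *uniformly* if (1) also holds. For $\epsilon\ge1/2$, no translation equivariant estimator controls $\mathcal F_\epsilon$, but it may control a large part of it. We therefore define $N(\epsilon,d)$ as the least $L$ such that
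$$\mathcal F_\epsilon=\mathcal F^1\cup\dots\cup\mathcal F^L,$$
where each $\mathcal F^j$ is uniformly controlled by some translation equivariant estimator. Let $N_0(\epsilon,d)$ be the same number without uniformity. In both cases we report $L$ estimates, and one of them, determined by $F$, settles at a bounded distance from the true location. Uniformity adds that the required sample size does not depend on $F$.

Throughout, $0<\epsilon<1$ and $k=\lfloor1/(1-\epsilon)\rfloor$. Our main result is that, if $F_0$ has a density and $k$ is a prime power, then
$$N_0(\epsilon,d)=k\qquad\text{and}\qquad N(\epsilon,d)=d(k-1)+1.$$

The earlier uniform results known to us concern a single estimator. Zielinski (1998) characterized (1) for sample quantiles, and Davies (1998) obtained locally uniform results. Salibian-Barrera and Zamar (2004) and Omelka and Salibián-Barrera (2010) treated S- and MM-estimators on neighborhoods of known size. When the marginals of $F_0$ are continuous and strictly increasing, Zielinski's criterion, applied in each coordinate to the quantiles of orders $j/(k+1)$, gives $N\le k^d$. We know of no better bound in the literature.

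Reporting several estimates when outliers are a majority is the idea of list-decodable estimation (Charikar, Steinhardt and Valiant, 2017; Diakonikolas, Kane and Stewart, 2018). There the position of the good entry may depend on the sample, and no entry has to converge. Applying Borsuk–Ulam type theorems to the output probabilities of a procedure is a method from the study of replicability (Chase, Moran and Yehudayoff, 2023; Blondal et al., 2026). The obstruction to numbering a set of points continuously was used by Smale (1987) and Vassiliev (1988) for root finding, and by Dym, Lawrence and Siegel (2024) for neural networks. The topological facts that we need are known. Our contribution is the reduction to them and the matching construction under arbitrary contamination.

Section 2 contains the lower bound and Section 3 the construction. Section 4 combines them and gives a consequence for $\epsilon<1/2$. Section 5 discusses extensions and limitations. Proofs are collected in the appendix.

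## 2 A general lower bound

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$. Consider a model $\{F_\theta:\theta\in\mathbb R^d\}$ on an arbitrary sample space, subject to one assumption.

**C1. Continuity**: *The map $\theta\mapsto F_\theta$ is continuous in total variation.*

The translates of any density satisfy **C1**.

Let $\mathcal B(d,k)$ be the space of $k$-point subsets of $\mathbb R^d$. Let $\gamma(d,k)$ be the least number of open sets that cover $\mathcal B(d,k)$ and over each of which the $k$ points can be numbered continuously. This is the Schwarz genus of the covering of unordered configurations by ordered ones.

**Theorem 1.** *Assume **C1**, and let $L<k-1+\gamma(d,k)$. Let $n\ge1$ and $B>0$, and let $T_1,\dots,T_L$ be any $\mathbb R^d$-valued statistics of $n$ i.i.d. observations. Then there exist $\theta$ and $F\in\mathcal F_\epsilon(F_\theta)$ such that*
$$\mathrm P_F\{\|T_j-\theta\|\le B\}\le1/2\quad\text{for all }j=1,\dots,L.\tag{2}$$
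*The distribution $F$ can be taken to be an equal mixture of $k$ members of the model.*

**Remark:** Neither consistency nor equivariance is assumed. In a location model with translation equivariant statistics, a shift allows us to take $\theta=0$.

To see the difficulty, take two equal, distant clusters in the plane. Either may be the nominal one, so two estimators must each follow a different cluster. Now rotate the clusters slowly through half a turn. The distribution returns to its starting point with the clusters exchanged, so at some moment each estimator has to switch. For fixed $n$ the probabilities vary continuously, and at that moment the estimator is unreliable for both clusters.

The following bounds on $\gamma$ are known. We count $1$ as a prime power.

**Lemma 1.** *(a) If $q\le k$ is a prime power, then $\gamma(d,k)\ge(d-1)(q-1)+1$.*
*(b) If $k$ has $\beta(k)$ ones in its binary expansion, then $\gamma(d,k)\ge(d-1)(k-\beta(k))+1$.*

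Part (b) is due to Roth (2008). Part (a) goes back to Vassiliev (1988) for $d=2$ and to Karasev (2009) in general. In the appendix we deduce it from the following theorem, which is part of Theorem 1.2 of Blagojević and Ziegler (2014); see also Karasev, Hubard and Aronov (2014), Theorem 1.10.

> Let $d\ge2$ and let $q\ge2$ be a prime power. Let $W$ be the space of $q$-tuples of vectors of $\mathbb R^{d-1}$ with sum zero. Every continuous, permutation equivariant map from the $q$-tuples of distinct points of $\mathbb R^d$ to $W$ has a zero.

## 3 Construction of the estimators

In this section $F_0$ is any distribution on $\mathbb R^d$. We describe the regions of high probability by a function and take that function apart in $d(k-1)+1$ steps. Each step supplies one estimator.

Put $\pi_c(x)=(x_1,\dots,x_c)$. For a bounded set $D$ and $s>0$, let $\nu_c(D,s)$ be the largest number of points of $\pi_c(D)$ whose mutual distances exceed $s$. Define
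$$\nu(D,s)=\sum_{c=1}^d\nu_c(D,s).$$
Every nonempty set has $\nu\ge d$. This count is a coarse version of the dimension of a cell in the decomposition of configuration spaces that originates with Fox and Neuwirth (1962).

Let $\mathcal G$ be the set of continuous, compactly supported functions $g:\mathbb R^d\to[0,1]$, and let
$$\mathcal G(m,s)=\{g\in\mathcal G:\ \nu(\{g>0\},s)\le m\}.$$
Fix an integer $m\ge d$ and $s>0$. Write $y\succ x$ if some coordinate of $y-x$ exceeds $2s$ in absolute value and the first such coordinate is positive. Call a finite set $S$ *admissible* if $0\in S$, $\nu(S,4s)\ge m$, and no $y\in S$ satisfies $y\succ0$. Define
$$Ag(x)=\sup_{S\text{ admissible}}\ \min_{y\in S}g(x+y),\qquad Rg=\min\{1,(4g-4Ag-2)_+\}.\tag{3}$$

**Lemma 2.** *The operators $A$ and $R$ map $\mathcal G$ into itself and commute with translations. They are Lipschitz in the supremum norm, with constants $1$ and $8$. For $g\in\mathcal G(m,s)$:*

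*(a) the set $\{Ag>0\}$ has diameter at most $2s$;*

*(b) $Rg\in\mathcal G(m-1,4s)$;*

*(c) if $g(x)=1$, then $Ag(x)\ge1/4$ or $Rg(x)=1$.*

Thus $Ag$ isolates at most one cluster. Every peak of $g$ is either caught by $Ag$ or survives in $Rg$, whose count is smaller by one.

Since $1-\epsilon>1/(k+1)$, we can choose $r>0$ such that
$$\tau\doteq(1-\epsilon)F_0\{\|x\|\le r\}-\frac1{k+1}>0.$$
Let $w(x)=\min\{1,(2-\|x\|/r)_+\}$. For any distribution $F$, put
$$p_F(x)=\int w(y-x)\,dF(y),\qquad g_1^F=\min\Big\{1,\ \frac1\tau\Big(p_F-\frac1{k+1}\Big)_+\Big\}.$$
Let $L=d(k-1)+1$. For $j=1,\dots,L$, let $A_j$ and $R_j$ be the operators (3) with $m=dk-j+1$ and $s=4^jr$. Define
$$a_j^F=A_jg_j^F,\qquad g_{j+1}^F=R_jg_j^F,\qquad \theta_j(F)=\frac{\int x\,a_j^F(x)\,dx}{\int a_j^F(x)\,dx}.$$
The estimator $\hat\theta_{j,n}$ is $\theta_j(F_n)$, where $F_n$ is the empirical distribution. If $a_j^{F_n}\equiv0$, we use the sample mean instead. Finally, set
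$$\mathcal F^j=\{F\in\mathcal F_\epsilon:\ a_j^F(0)\ge1/4\}.$$

**Theorem 2.** *The $d(k-1)+1$ families $\mathcal F^j$ cover $\mathcal F_\epsilon$, and the estimators $\hat\theta_{j,n}$ are translation equivariant. There are positive constants $B,C_1,C_2$, depending only on $d$, $\epsilon$ and $F_0$, such that for every $j$, $F\in\mathcal F^j$, $n\ge1$ and $0<\delta\le1$,*
$$\|\theta_j(F)\|\le B,\qquad \mathrm P_F\{\|\hat\theta_{j,n}-\theta_j(F)\|>\delta\}\le C_1\exp(-C_2n\delta^2).\tag{4}$$
*In particular, $\hat\theta_{j,n}$ controls $\mathcal F^j$ uniformly.*

If uniformity is not required, the data can eventually tell us which of these estimators to discard.

**Theorem 3.** *The neighborhood $\mathcal F_\epsilon$ is a union of $k$ families, each controlled by a translation equivariant estimator.*

## 4 Contamination neighborhoods

The preceding results combine into our main theorem.

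**Theorem 4.** *Let $F_0$ have a density on $\mathbb R^d$, and let $q$ be the largest prime power not exceeding $k$. Then $N_0(\epsilon,d)=k$ and*
$$k+(d-1)\max\{q-1,\ k-\beta(k)\}\ \le\ N(\epsilon,d)\ \le\ d(k-1)+1.\tag{5}$$
*Hence $N(\epsilon,d)=d(k-1)+1$ if $k$ is a prime power or $d=1$. In all cases, the two bounds differ by at most $(d-1)\log_2k$.*

The first values are as follows.

| Range of $\epsilon$ | $N_0$ | $N$ |
|---|---|---|
| $(0,1/2)$ | $1$ | $1$ |
| $[1/2,2/3)$ | $2$ | $d+1$ |
| $[2/3,3/4)$ | $3$ | $2d+1$ |
| $[3/4,4/5)$ | $4$ | $3d+1$ |
| $[4/5,5/6)$ | $5$ | $4d+1$ |
| $[5/6,6/7)$ | $6$ | between $4d+2$ and $5d+1$ |

### 4.1 Monotone estimating equations

Berrendero (2003) considers estimators of the form $\inf\{t:h(t;X_1,\dots,X_n)<0\}$, with $H(t,F)=\mathrm E_Fh$ independent of $n$ and $\theta(F)=\inf\{t:H(t,F)<0\}$. His Theorem 1 gives (1) under three assumptions:

- **A1**: $h$ is nonincreasing in $t$.
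- **A2**: $h$ has suitably bounded differences; bounds of order $1/n$, uniform in $t$, suffice.
- **A3**: $\theta$ is bounded on $\mathcal F$, and $\inf_{F\in\mathcal F}\min\{H(\theta(F)-\delta,F),-H(\theta(F)+\delta,F)\}>0$ for all $\delta>0$.

The upper bound in (5) can be reached within this class, by using U-quantiles (Serfling, 1984).

**Theorem 5.** *If $F_0$ has an everywhere positive density, then each family $\mathcal F^j$ of Theorem 2 is uniformly controlled by a translation equivariant estimator whose coordinates satisfy **A1**–**A3** on $\mathcal F^j$.*

So Berrendero's theorem, applied on $d(k-1)+1$ subfamilies, covers the neighborhood for every $\epsilon<1$. When $k$ is a prime power, no other class of translation equivariant estimators can do so with fewer.

### 4.2 Maxbias below the breakdown point

The same obstruction is present for $\epsilon<1/2$. At the standard normal distribution on the line, the smallest maxbias of a translation equivariant functional is
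$$b(\epsilon)=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big)$$
(Huber, 1964), which tends to infinity as $\epsilon\uparrow1/2$. In $\mathbb R^d$, this lower bound survives a division of the neighborhood among $d$ uniformly consistent estimators. We write $|\cdot|$ for the Euclidean norm.

**Theorem 6.** *Let $F_0=N(0,I_d)$ and $0<\epsilon<1/2$.*

*(a) Suppose that $\mathcal F_\epsilon=\mathcal F^1\cup\dots\cup\mathcal F^d$, where $\mathcal F^j$ is uniformly controlled by a translation equivariant estimator with limit $\theta_j$. Then*
$$\max_j\sup_{F\in\mathcal F^j}|\theta_j(F)|\ge b(\epsilon).$$

*(b) With $d+1$ families, the left side can be bounded by a constant that depends only on $d$. The same is true with two families if uniformity is dropped.*

## 5 Further remarks

Theorem 1 is not restricted to location. It applies, for example, to linear regression with $d$ coefficients, random regressors and independent errors having a density.

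It also applies to functional data. Let $F_0$ be a Gaussian measure with infinite-dimensional support on a separable Hilbert space. Its translates along any $d$-dimensional subspace of the Cameron–Martin space satisfy **C1**, and estimators can be projected on that subspace. Since $d$ is arbitrary, for $\epsilon\ge1/2$ no finite number of translation equivariant estimators controls $\mathcal F_\epsilon$ uniformly by parts.

We have not determined $N(\epsilon,d)$ when $d\ge2$ and $k$ is not a prime power. For $d=2$ and $k=6$ it is $10$ or $11$. Theorem 1 cannot give the larger value, because $\gamma(2,6)=5$ (De Concini, Procesi and Salvetti, 2004).

Our estimators use the radius $r$ and are not scale equivariant. The lower bounds hold for scale equivariant estimators as well, but we do not know whether these can attain the same count for $d\ge2$. Finally, the constants in (4) deteriorate rapidly with $dk$, and we have made no attempt to optimize them.

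## Appendix: proofs

**Proof of Theorem 1:** For $k=1$ the statement is vacuous, so let $k\ge2$ and suppose that it fails. For a tuple $x=(x_1,\dots,x_k)$ of distinct points of $\mathbb R^d$, put
$$z_i(x)=\frac{5B\,x_i}{\min_{a\ne b}\|x_a-x_b\|},\qquad G_x=\frac1k\sum_{i=1}^kF_{z_i(x)}.$$
Since $1/k\ge1-\epsilon$, the distribution $G_x$ belongs to $\mathcal F_\epsilon(F_{z_i(x)})$ for every $i$.

Let $\omega(t)=\min\{1,(2-\|t\|/B)_+\}$, and define a $k\times L$ matrix by
$$u_{ij}(x)=\Big(\mathrm E_{G_x}\,\omega\big(T_j-z_i(x)\big)-\tfrac12\Big)_+.$$
It has the following properties.

1. It is continuous in $x$, because $\omega$ is bounded and Lipschitz and the $n$-fold product of $G_x$ is continuous in total variation.
2. Permuting the $x_i$ permutes its rows, because $G_x$ is symmetric in $x$.
3. Each column has at most one positive entry, because the functions $\omega(\cdot-z_i)$ have disjoint supports.
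4. Each row has a positive entry, since otherwise (2) would hold for $\theta=z_i(x)$ and $F=G_x$.

Hence the number of positive entries lies between $k$ and $L$.

Let $v_1(x)\ge v_2(x)\ge\cdots$ be the entries in decreasing order. For $k\le s\le L$, let $U_s$ be the set of those $x$ for which $v_s(x)>v_{s+1}(x)$ and every row contains one of the $s$ largest entries. The strict inequality makes the positions of these entries locally constant, so $U_s$ is open. It is invariant under permutations. Every $x$ belongs to $U_s$ when $s$ is its number of positive entries.

On $U_s$, the $s$ largest entries are positive and therefore lie in distinct columns. Assign to each row the smallest column in which it has one of these entries, and number the points $x_i$ in increasing order of their columns. This numbering is locally constant and, by property 2, does not depend on the initial labeling. The images of $U_k,\dots,U_L$ in $\mathcal B(d,k)$ thus show that $\gamma(d,k)\le L-k+1$, a contradiction. □

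**Proof of Lemma 1(a):** We may assume $d,q\ge2$. Given a $q$-point set whose largest first coordinate is $t$, append the points $(t+i,0,\dots,0)$ for $1\le i\le k-q$. This defines a continuous map $\mathcal B(d,q)\to\mathcal B(d,k)$. A continuous numbering of the larger set induces one of the smaller set, so $\gamma(d,k)\ge\gamma(d,q)$.

Suppose that $\gamma\doteq\gamma(d,q)\le(d-1)(q-1)=\dim W$. Choose $y_1,\dots,y_\gamma\in W$ such that $\sigma_1y_1,\dots,\sigma_\gamma y_\gamma$ are linearly independent for all permutations $\sigma_1,\dots,\sigma_\gamma$. This can be done inductively, since each $y_s$ has to avoid only finitely many proper subspaces.

Take a partition of unity $\varphi_1,\dots,\varphi_\gamma$ subordinate to a cover of $\mathcal B(d,q)$ with continuous numberings. For a tuple $x$ over the $s$th open set, let $Y_s(x)\in W$ have as its $i$th component the component of $y_s$ indexed by the number given to $x_i$. Then $x\mapsto\sum_s\varphi_s(x)Y_s(x)$ is continuous, equivariant and nowhere zero. This contradicts the theorem quoted in Section 2. □

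**Proof of Lemma 2:** Admissible sets exist; one is $\{(-5si,0,\dots,0):0\le i\le m\}$. By (3), $A$ and $R$ commute with translations and have the stated Lipschitz constants. Since $g$ is uniformly continuous, $Ag$ and $Rg$ are continuous. Both vanish wherever $g$ does, so they belong to $\mathcal G$. Part (c) is immediate from (3).

Let $D=\{g>0\}$, and call a finite set $S\subset D$ *saturated* if $\nu(S,4s)\ge m$. If there is no saturated set, then $Ag\equiv0$ and $\nu(D,4s)\le m-1$, so (a) and (b) hold.

Otherwise, let $S$ be any saturated set. We have $\nu_c(S,4s)\le\nu_c(D,s)$ for every $c$, and $\nu(D,s)\le m$. Therefore
$$\nu_c(S,4s)=\nu_c(D,s),\qquad c=1,\dots,d.$$
Choose this many points of $\pi_c(S)$ with mutual distances exceeding $4s$. Every point of $\pi_c(D)$ is within $s$ of one of them, since otherwise $\nu_c(D,s)$ would be larger. Two points attached to the same center are at most $2s$ apart, and two points attached to different centers are more than $2s$ apart. Thus
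$$x\sim_cy\iff\|\pi_c(x-y)\|\le2s$$
is an equivalence relation on $D$ with finitely many classes, and $S$ meets every class. These relations do not depend on $S$, and $\sim_c$ refines $\sim_{c-1}$, where $\sim_0$ has a single class.

Fix a class of $\sim_{c-1}$. Within it, $x\sim_cy$ if and only if $|x_c-y_c|\le2s$. If $x\sim_cx'$ and $y$ belongs to another subclass, then $y_c$ cannot lie between $x_c$ and $x'_c$. The subclasses are therefore linearly ordered by the $c$th coordinate. On $D$, the relation $\succ$ is the lexicographic order of these nested ordered partitions. Hence it orders the classes of $\sim_d$ linearly.

Let $K$ be the highest class. Its diameter is at most $2s$, and every saturated set meets it. Consequently, for a saturated set $S$ and $x\in S$,
$$S-x\text{ is admissible}\iff x\in K.\tag{6}$$

If $Ag(x)>0$, then $x+S'$ is saturated for some admissible $S'$. By (6), $x\in K$, which proves (a).

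For (b), suppose that $\nu(\{Rg>0\},4s)\ge m$. Then $\{Rg>0\}$ contains a saturated set $S$, on which $g>1/2+Ag\ge1/2$. Take $x\in S\cap K$. By (6), $Ag(x)\ge\min_Sg>1/2$. Hence $g(x)>1/2+Ag(x)>1$, which is impossible. □

**Proof of Theorem 2:** Let $F$ be any distribution. The function $p_F$ is $(1/r)$-Lipschitz and tends to zero at infinity, so $g_1^F\in\mathcal G$.

If $g_1^F(x)>0$, the cube of radius $2r$ centered at $x$ has probability greater than $1/(k+1)$. Hence $\{g_1^F>0\}$ contains at most $k$ points with mutual distances exceeding $4r$. The same is then true of its projections, so $g_1^F\in\mathcal G(dk,4r)$.

By Lemma 2(b), $g_j^F\in\mathcal G(dk-j+1,4^jr)$ for all $j\le L+1$. Since $dk-L=d-1$, we get $g_{L+1}^F\equiv0$. Parts (a) and (c) of the lemma now give
$$\operatorname{diam}\{a_j^F>0\}\le B\doteq2\cdot4^Lr,\qquad g_1^F(x)=1\ \Longrightarrow\ \max_ja_j^F(x)\ge1/4.\tag{7}$$
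For $F\in\mathcal F_\epsilon$ we have $g_1^F(0)=1$, by the definition of $\tau$. Thus the families $\mathcal F^j$ cover $\mathcal F_\epsilon$.

All the operations commute with translations, so the estimators are equivariant. They are measurable, because the integrals defining $\theta_j(F_n)$ are continuous functions of the sample.

With $M=8^L/\tau$, Lemma 2 gives, for any distributions $F$ and $G$,
$$\|a_j^G-a_j^F\|_\infty\le M\|p_G-p_F\|_\infty.\tag{8}$$
Taking $G$ to be a translate of $F$ shows that $a_j^F$ is $(M/r)$-Lipschitz.

Suppose now that $a_j^F(y)\ge b>0$ and $\|p_G-p_F\|_\infty<b/M$. Then $a_j^G(y)>0$. By (7), both functions vanish outside the cube of radius $B$ centered at $y$, and this cube contains $\theta_j(F)$ and $\theta_j(G)$. The Lipschitz property gives $\int a_j^F\ge v(b)\doteq(b/2)(br/M)^d$. From the identity
$$\big(\theta_j(F)-\theta_j(G)\big)\int a_j^F=\int\big(x-\theta_j(G)\big)\big(a_j^F(x)-a_j^G(x)\big)\,dx$$
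we conclude that
$$\|\theta_j(F)-y\|\le B,\qquad\|\theta_j(G)-\theta_j(F)\|\le\frac{(2B)^{d+1}M}{v(b)}\,\|p_G-p_F\|_\infty.\tag{9}$$

Next, $p_F(x)=r^{-1}\int_r^{2r}F\big(x+(-t,t]^d\big)\,dt$. Hence $\|p_{F_n}-p_F\|_\infty$ is at most $2^d$ times the Kolmogorov distance between $F_n$ and $F$. By Kiefer (1961), this distance exceeds $t$ with probability at most $C_1e^{-nt^2}$, where $C_1$ depends only on $d$. Therefore
$$\mathrm P_F\{\|p_{F_n}-p_F\|_\infty>t\}\le C_1\exp(-nt^2/4^d).\tag{10}$$
Applying (9) with $y=0$, $b=1/4$ and $G=F_n$, and then (10), proves (4). The bound in (4) is summable in $n$ and independent of $F$, so (1) follows by a union bound. □

**Proof of Theorem 3:** Enumerate the $k$-element subsets $I$ of $\{1,\dots,L\}$, and define
$$\lambda_I(F)=\inf_x\max\Big\{1-g_1^F(x),\ \max_{j\in I}\sup_{\|y-x\|\le8r}a_j^F(y)\Big\}.$$
This quantity is translation invariant. By (8), it is $M$-Lipschitz as a function of $p_F$.

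Let $F\in\mathcal F_\epsilon$. We claim that $\lambda_I(F)>0$ for some $I$. The set $Z=\{g_1^F=1\}$ is compact and nonempty. A maximal subset of $Z$ with mutual distances exceeding $4r$ has at most $k$ points. By (7), we can choose $I$ so that $\max_{j\in I}a_j^F\ge1/4$ at each of them. If $x$ is at distance less than $4r$ from $Z$, the second term in the definition of $\lambda_I(F)$ is at least $1/4$. For all other $x$, the first term is bounded away from zero, by compactness. This proves the claim.

Let $I(F)$ be the first set with $\lambda_I(F)>0$. Let $\hat I_n$ be the first set with $\lambda_I(F_n)>n^{-1/4}$, or the first set in the enumeration if there is none. By (10) and the Borel–Cantelli lemma, $n^{1/4}\|p_{F_n}-p_F\|_\infty\to0$ a.s. Hence, almost surely, $\hat I_n=I(F)$ for all large $n$.

For $i=1,\dots,k$, define the $i$th estimator as $\hat\theta_{j,n}$, where $j$ is the $i$th smallest element of $\hat I_n$. It is translation equivariant.

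Since $g_1^F(0)=1$ and $\lambda_{I(F)}(F)>0$, there exist $j\in I(F)$ and $y$ with $\|y\|\le8r$ and $a_j^F(y)>0$. By (9) and (10), $\hat\theta_{j,n}\to\theta_j(F)$ a.s., and $\|\theta_j(F)\|\le B+8r$. Place $F$ in the $i$th family, where $i$ is the rank of $j$ in $I(F)$. □

**Proof of Theorem 4:** Theorems 2 and 3 give the upper bounds.

Suppose that $L$ families cover $\mathcal F_\epsilon$ and are controlled by equivariant estimators whose limits have norm at most $B$. Take $x_1,\dots,x_k$ with mutual distances exceeding $2B$, and let $X$ be drawn from the equal mixture of the translates of $F_0$ by these points. The law of $X-x_i$ belongs to $\mathcal F_\epsilon$ for each $i$. Two of these laws cannot lie in the same family, since by equivariance their limits would be more than $2B$ apart. Thus $L\ge k$, and $N_0=k$.

If the control is uniform, choose $n$ so large that the $j$th estimator has norm at most $B+1$ with probability greater than $1/2$, for every $j$ and every $F\in\mathcal F^j$. Theorem 1 and the remark after it give $L\ge k-1+\gamma(d,k)$, and Lemma 1 yields (5). The gap in (5) is at most $(d-1)(\beta(k)-1)\le(d-1)\log_2k$. □

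**Proof of Theorem 5:** Fix $j$. By (4), there is an $m$ such that $\mathrm P_F\{\|\hat\theta_{j,m}\|\le B+1\}\ge3/4$ for all $F\in\mathcal F^j$. Let $T$ be any coordinate of $\hat\theta_{j,m}$. For $n\ge m$, put
$$h(t;X_1,\dots,X_n)=\binom nm^{-1}\sum_{i_1<\dots<i_m}\mathbf 1\{T(X_{i_1},\dots,X_{i_m})>t\}-\frac12.$$
The resulting vector of estimators is translation equivariant. Assumption **A1** is clear, and **A2** holds because changing one observation changes $h$ by at most $m/n$.

Here $H(t,F)=\mathrm P_F\{T>t\}-1/2$. For $F\in\mathcal F^j$, the value $\theta=\theta(F)$ is therefore a median of $T$ and lies in $[-B-1,B+1]$. Since $F\ge(1-\epsilon)F_0$,
$$H(\theta-\delta,F)\ge(1-\epsilon)^m\,\mathrm P_{F_0}\{\theta-\delta<T<\theta\},$$
$$-H(\theta+\delta,F)\ge(1-\epsilon)^m\,\mathrm P_{F_0}\{\theta<T<\theta+\delta\}.$$

Every open interval $J$ satisfies $\mathrm P_{F_0}\{T\in J\}>0$. Otherwise $\{T\in J\}$ would be Lebesgue null. By equivariance, so would $\{T\in J+t\}$ for every $t$, which is impossible because countably many translates of $J$ cover the line.

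For fixed $\delta$ and bounded $\theta$, each interval in the two displays contains a member of a fixed finite collection of open intervals. Hence **A3** holds, and Theorem 1 of Berrendero (2003) applies to each coordinate. □

**Proof of Theorem 6:** (a) Write $b=b(\epsilon)$, and let $\phi$ be the density of $F_0$. For a unit vector $u$, let $G_u$ have density
$$(1-\epsilon)\max\{\phi(x-bu),\phi(x+bu)\}.$$
Its total mass is $2(1-\epsilon)\Phi(b)=1$. Moreover, $G_u=G_{-u}$, and $u\mapsto G_u$ is continuous in total variation. If $X\sim G_u$, the law of $X-bu$ belongs to $\mathcal F_\epsilon$. Let $E_j$ be the set of those $u$ for which this law lies in $\mathcal F^j$.

The closures of $E_1,\dots,E_d$ cover the unit sphere of $\mathbb R^d$. By the Lusternik–Schnirelmann theorem (Matoušek, 2003, Theorem 2.1.1), one of them, say that of $E_j$, contains a pair $u,-u$.

Suppose that $\sup_{F\in\mathcal F^j}|\theta_j(F)|<b'<b$. By uniformity and equivariance, there is an $n$ such that the $j$th estimator $T$, computed from $n$ observations, satisfies
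$$\mathrm P_{G_v}\{|T-bv|\le b'\}\ge3/4\quad\text{for all }v\in E_j.$$
For $v$ close to $u$, this event implies $\langle T,u\rangle>0$. Letting $v\to u$ within $E_j$ gives $\mathrm P_{G_u}\{\langle T,u\rangle>0\}\ge3/4$. Letting $v\to-u$ gives $\mathrm P_{G_u}\{\langle T,u\rangle<0\}\ge3/4$, a contradiction.

(b) Apply Theorems 2 and 3 to $\mathcal F_{1/2}$, for which $k=2$, and intersect the resulting families with $\mathcal F_\epsilon\subset\mathcal F_{1/2}$. □
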